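# TIGHT BOUNDS FOR THE EFFICIENT REGION OF THE SIMPLE PLANT LOCATION PROBLEM IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract** The efficient region of the simple plant location problem is the convex hull of the solutions in which every customer uses its nearest open plant. We show that when the $m$ sites and the customers lie in the Euclidean plane, this region has an extended formulation with $2^{O(\sqrt m)}$ inequalities, whatever the number of customers, and that this is best possible in the worst case. With at most $p$ open plants, the tight bound is $(2m/p)^{\Theta(\sqrt p)}$. When supply costs are nondecreasing in distance, the formulation solves the problem in $2^{O(\sqrt m)}$ plus polynomially many operations. This removes the factor $\log m$ from the exponent of the known separator algorithms, and it is optimal under the Exponential Time Hypothesis.

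## 1. Introduction

Let $I$ be a set of $m$ sites and $J$ a set of $n$ customers. Given fixed costs $f_i$ and supply costs $c_{ij}$, the simple plant location problem (SPLP) is

$$
\begin{aligned}
(P)\qquad \min\ & \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i\\
\text{s.t. }\ & \sum_{i\in I}x_{ij}=1, && j\in J,\\
& 0\le x_{ij}\le y_i,\quad y_i\in\{0,1\}, && i\in I,\ j\in J.
\end{aligned}
$$

Let $F$ be the convex hull of its feasible solutions. Suppose that each customer has a strict ranking of the sites along which $c_{ij}$ is nondecreasing. For a nonempty $S\subseteq I$, let $\chi(S)=(x,y)$ be the solution that opens $S$ and assigns each customer to its first choice in $S$. Put

$$\widehat F_p=\operatorname{conv}\{\chi(S):1\le |S|\le p\},\qquad \widehat F=\widehat F_m .$$

The facets of $F$ have been studied at length; see Cho et al. [6] and Galli et al. [10]. Myung and Tcha [20] proposed working instead with the *efficient region* $\widehat F$, which still contains an optimal solution. An inequality valid for $\widehat F$ but not for $F$ is a *feasible region reduction cut* (FRRC). They found the dimension of $\widehat F$ and several classes of FRRC's. The same polytope arises in plant location with customer preferences [5,21].

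This paper determines how much can be gained from all FRRC's together in the classical geometric case. We measure a polytope by its *extension complexity* $\operatorname{xc}$, the least number of inequalities in a linear description that may use auxiliary variables. We call an instance *planar* if sites and customers are points of the plane and every customer ranks the sites by Euclidean distance. Thus $c_{ij}$ may be any nondecreasing function of distance, and the function may depend on $j$. We prove the following.

1. Every planar instance satisfies $\operatorname{xc}(\widehat F_p)\le(2m/p)^{O(\sqrt p)}$, independently of $n$. For all $m\ge4$ and $1\le p\le m$, some planar instance needs $(2m/p)^{\Omega(\sqrt p)}$. In particular, the worst case of $\operatorname{xc}(\widehat F)$ is $2^{\Theta(\sqrt m)}$.
2. In contrast, $\operatorname{xc}(F)=2^{\Omega(m)}$ whenever $n\ge\binom m2$. In three dimensions, $\widehat F$ can also need $2^{\Omega(m)}$ inequalities.
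3. A planar SPLP can be solved with $2^{O(\sqrt m)}+(mn)^{O(1)}$ arithmetic operations and comparisons. Under the Exponential Time Hypothesis (ETH), time $2^{o(\sqrt m)}n^{O(1)}$ is impossible.

The closest earlier results are algorithmic. Hwang, Chang and Lee [13] used separators to solve the discrete Euclidean $p$-median problem with an exponent of order $\sqrt p$. Marx and Pilipczuk [18] obtained time $m^{O(\sqrt p)}n^{O(1)}$ for a wide family of planar location problems by guessing a separator of the Voronoi diagram of the solution; see also Cohen-Addad et al. [7], and [22] for centers that may be placed anywhere. For the SPLP this method gives $2^{O(\sqrt m\log m)}n^{O(1)}$, which to our knowledge was the best bound known. Our bound agrees with theirs for $p\le m^{1-\varepsilon}$ and improves on it for $p=m^{1-o(1)}$. De Berg et al. removed the corresponding logarithm for the Euclidean travelling salesman problem [3] and for problems on intersection graphs [4]. Their separators are fixed by the input, whereas a Voronoi separator depends on the unknown solution.

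The logarithm is the cost of naming each site on the separator. We show that a constant number of bits per site suffices on average. The reason is a new property of Delaunay triangulations: every planar point set carries one graph of bounded degree that contains the Delaunay edges of *every* subset, except those at a few points.

Section 2 collects known tools. Section 3 expresses $\widehat F_p$ through Delaunay triangulations and proves this property. Section 4 constructs the formulation and gives the lower bounds, and Section 5 concludes.

## 2. Delaunay triangulations and planar separators

As in [18], we add a set $I_0$ of three *guards*. Their triangle $\Delta$ contains all sites in its interior, and each guard is farther from every customer than all sites are. Put $V=I\cup I_0$. We assume that no three points of $V$ are collinear, no four are cocircular, and no customer is equidistant from two sites. A small perturbation of the sites, found in polynomial time, achieves this and preserves all strict comparisons of distances. We keep the original costs, so the optimal value is unchanged.

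Let $D(S)$ be the Delaunay triangulation of $S\cup I_0$. It is a maximal planar graph, and for $S\subseteq I$ it has $2|S|+1$ bounded faces, called its triangles. We use the following standard facts [2].

- **(D1)** The pair $ab$ is an edge of $D(S)$ iff some closed disk has $a,b$ on its boundary and contains no other point of $S\cup I_0$. The triangles of $D(S)$ have empty circumdisks. Conversely, a triangulation of $\Delta$ is Delaunay if each interior edge is a chord of a circle that has neither opposite vertex inside it.
- **(D2)** The points of $V$ in a closed disk induce a connected subgraph of $D(I)$.
- **(D3)** Let $z\in I\setminus S$. The triangles of $D(S)$ whose circumdisks contain $z$ form a triangulated simple polygon that contains $z$ and has no interior vertex. Its diagonals are not edges of $D(S\cup\{z\})$, and its vertices are the neighbors of $z$ there. Inversion with center $z$ maps these neighbors, in cyclic order, to the vertices of a convex polygon containing $z$ in its interior.
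- **(D4)** A site $i\in S$ is the nearest site of $S$ to a customer iff no neighbor of $i$ in $D(S)$ is nearer.

**Theorem 1** (Lipton and Tarjan [16]) *In a planar graph with $N$ vertices, one can find in polynomial time $O(N/\sqrt r)$ vertices whose removal leaves components with at most $r$ vertices each.*

**Theorem 2** (Kaibel and Weltge [15]) *The polytope $\mathrm{COR}(k)=\operatorname{conv}\{\xi\xi^{T}:\xi\in\{0,1\}^k\}$ has extension complexity at least $1.5^k$.*

We also need a weighted cycle separator. Bounds of this kind go back to Gazit and Miller [12]. The proof below is the circle packing argument of Miller et al. [19].

**Proposition 3** *Give the vertices of a maximal planar graph weights $w(v)\ge0$. Suppose that $W=\sum_v w(v)^2>0$ and $w(v)^2\le W/10$ for all $v$. Then some cycle has weight at most $2\sqrt W$, and the vertices strictly on either side of it satisfy $\sum w(v)^2\le 3W/4$.*

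**Proof:**
By Koebe's theorem, the graph is the contact graph of caps with disjoint interiors on the unit sphere, and each gap is bounded by three mutually tangent caps. Put mass $w(v)^2$ at a point inside cap $v$. By the centerpoint theorem, there is a point such that every closed halfspace containing it has mass at least $W/4$. This point lies in the open ball. Move it to the center by a projective map that preserves the ball. Caps remain caps, and every open hemisphere now has mass at most $3W/4$.

A random great circle meets a cap of angular radius $\rho_v$ with probability $\pi_v=\sin\min(\rho_v,\pi/2)$. We have $\pi_v^2\le2(1-\cos\rho_v)$, which is the area of the cap divided by $\pi$. Hence $\sum\pi_v^2\le4$. By the Cauchy–Schwarz inequality, some generic great circle meets caps of total weight at most $2\sqrt W$.

It meets at least three caps. Otherwise 3-connectivity would put all the other caps, of mass at least $0.8W$, in one open hemisphere. It meets each cap in a single arc, and consecutive caps are tangent, so the caps it meets form a cycle. Draw each edge through its point of tangency. The great circle can then be deformed into this cycle without touching any other cap. So the two sides of the cycle correspond to the two hemispheres. □

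## 3. The efficient region of a planar instance

We first observe that $\chi(S)$ depends linearly on the triangles of $D(S)$.

**Proposition 4** *For each triangle $\tau$ with vertices in $V$, one can compute a vector $g(\tau)$ such that $\chi(S)=\sum_{\tau\in D(S)}g(\tau)$ for all nonempty $S\subseteq I$.*

**Proof:**
Fix a direction parallel to no segment between points of $V$. Let $\tau=iab$ be counterclockwise, with $i\in I$. The $y_i$-coordinate of $g(\tau)$ is 1 if the fixed direction points from $i$ into $\tau$, and 0 otherwise. The $x_{ij}$-coordinate is this number minus 1 if $b$ is nearer to $j$ than $i$ is and $a$ is not; otherwise it is this number. Coordinates of sites that are not vertices of $\tau$ are zero.

Let $i\in S$. The $y_i$-coordinates sum to 1. Inversion with center $i$ maps the open disk centered at $j$ and passing through $i$ to a halfplane that avoids $i$. By (D3), the neighbors of $i$ that are nearer to $j$ therefore form a proper interval of the cyclic order. By (D4), this interval is empty exactly when $j$ chooses $i$. So 1 is subtracted once if $x_{ij}=0$, and never if $x_{ij}=1$. □

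A *link* is a pair $\{a,b\}\subseteq V$, called its *ends*, together with a circle through $a$, $b$ and a third point of $V$. It is *valid* for $S$ if $ab$ is an edge of $D(S)$ and no point of $S\cup I_0$ is inside the circle. The circumcircle of a triangle of $D(S)$ gives a valid link for each of its sides.

The next theorem is the main step of the paper. The set $\Lambda_r$ does not depend on $S$.

**Theorem 5** *Let $r\ge2$ be an integer. In time polynomial in $m$, one can compute a set $\Lambda_r$ of links such that*

(i) *each point of $V$ is an end of at most $r^{13}$ links of $\Lambda_r$, and*

(ii) *for every $S\subseteq I$ there is a set $Z$ of $O(1+m/\sqrt r)$ points such that each edge of $D(S)$ with no end in $Z$ has a valid link in $\Lambda_r$.*

**Proof:**
*Step 1. The list of links.* By Theorem 1, choose $X\supseteq I_0$ with $|X|=O(1+m/\sqrt r)$ such that every component of $D(I)-X$ has at most $r$ vertices. Call these components *clusters*.

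A site $z\notin X$ is *pinned* at a triple $(u^-,u,u^+)$ if its cluster contains a site $z'$ such that $u,z,z'$ are distinct and both $u^-$ and $u^+$ are strictly outside the circle through $u,z,z'$.

Let $K$ be a cluster, and let $(u_1,\dots,u_6)\in K^6$ with $u_2\ne u_3$. The *candidates* of this tuple are the sites $z$ that lie strictly to the left of the directed line $u_2u_3$ and are pinned at both $(u_1,u_2,u_3)$ and $(u_4,u_5,u_6)$. Sort them by decreasing angle $\angle u_2zu_3$. Thus, if $z$ precedes $b$, then $z$ is inside the circle through $u_2,u_3,b$. The *partners* of $K$ are $K$ itself and the clusters of the first $r^3$ candidates of each tuple. There are at most $r^9+1$ of them.

Let $\Lambda$ consist of the following links, for every cluster $K$:

- (a) those whose ends and third point lie in $K\cup K'$ for a partner $K'$ of $K$;
- (b) those with both ends in $K$ whose circle passes through a point of $X$ and has no point of $X$ inside.

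A pair of ends has at most two links of type (b). Hence

$$|\Lambda|\le m\big(4r^3(r^9+1)+r^2\big)\le5mr^{12}.$$

So at most $10m/r$ points are ends of more than $r^{13}$ links. Put these points in $Z$, and obtain $\Lambda_r$ by deleting the links that end at them. This gives (i). It remains to prove (ii) for $\Lambda$.

*Step 2. Safe edges.* Fix $S$. Call an edge of $D(S\cup X)$ *safe* if it has no end in $X$. A safe edge $ab$ has a closed disk that contains no other point of $S\cup X$. By (D2), all points of $V$ in this disk belong to one cluster $K$. By (D1), we obtain:

(∗) The edge $ab$ belongs to $D(S)$, and to $D(S\cup\{z\})$ for every site $z\notin K$.

Take a triangle of $D(S\cup X)$ on $ab$. Its third vertex either is in $X$ or is joined to $a$ by a safe edge. So its circumcircle gives $ab$ a valid link of type (b) or (a).

By 3-connectivity, each component of $D(S\cup X)-X$ has at least three neighbors in $X$. Suppose there are $k$ components. Contracting them gives a planar bipartite graph between components and $X$, so $3k\le2(k+|X|)$ and $k\le2|X|$. Therefore $D(S)$ has a spanning tree $T$ with fewer than $3|X|$ unsafe edges.

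*Step 3. Corridors.* View $D(S)$ on the sphere and cut along $T$. We obtain a polygon $\Pi$ whose corners are copies of vertices. Each edge of $T$ gives two sides of $\Pi$, and the other edges are diagonals that triangulate $\Pi$.

Deleting the unsafe sides splits the boundary of $\Pi$ into fewer than $6|X|$ paths, called *arcs*. An arc may be a single corner, as it is at every copy of a guard. An arc with at least two corners lies in one cluster. A diagonal with both ends on one arc is a side of a triangle with all three corners on that arc, so it has a valid link of type (a).

It remains to treat the *rungs*, that is, the sides and diagonals that join two different arcs. The rungs between two given arcs $A$ and $B$ form a *corridor*. The pairs of arcs joined by rungs form an outerplanar graph, so there are fewer than $12|X|$ corridors.

The rungs of a corridor are linearly ordered. The part of $\Pi$ between two consecutive rungs has all its corners on $A$ and $B$, so these two rungs are sides of a common triangle. These triangles form the *strip* of the corridor. Each has a *base* on one arc and an *apex* on the other. Behind each base lies a possibly empty *pocket* of triangles with all corners on the arc of the base. The strip and its pockets form the *region* $R$ of the corridor, which is the part of $\Pi$ between the first and last rung.

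A strip triangle determines its corridor. A pocket is a maximal connected set of triangles with all corners on one arc, and it adjoins only one other triangle. Hence different regions share no triangle. The outer face has its corners on three arcs and belongs to no region.

Divide a strip into maximal *runs* of consecutive triangles whose bases lie on the same arc. The triangles of a run share their apex. If there are at most four runs, then at most four points cover all the rungs, and we put them in $Z$.

Otherwise choose five consecutive runs, and name the arcs so that their bases lie on $A,B,A,B,A$. Let $K$ and $K'$ be the clusters of $A$ and $B$. Direct the corridor so that the strip lies to the left of $A$. We use the following notation.

- The third run has apex $b$ and bases $a_0a_1,\dots,a_{h-1}a_h$.
- The first run ends with base $a_{-1}a_0$, and the fifth begins with base $a_ha_{h+1}$.
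- The second run ends with triangle $a_0b^-b$, and the fourth begins with triangle $a_hbb^+$.

The rungs $a_0b^-$ and $a_0b$ are diagonals of $\Pi$, so as edges of $D(S)$ they differ from the bases $a_{-1}a_0$ and $a_0a_1$. Hence $a_{-1}$ and $a_1$ are not vertices of the Delaunay triangle $a_0b^-b$, and they lie strictly outside its circumcircle. Since $b^-\in K'$, the site $b$ is pinned at $(a_{-1},a_0,a_1)$. In the same way, $b^+$ shows that $b$ is pinned at $(a_{h-1},a_h,a_{h+1})$. So $b$ is a candidate of the tuple

$$(a_{-1},a_0,a_1,\ a_{h-1},a_h,a_{h+1}). \tag{1}$$

If $b$ is among the first $r^3$ candidates, then $K'$ is a partner of $K$, and the strip triangles give every rung a valid link of type (a). Otherwise call the corridor *bad* and put all of $K$ in $Z$, which covers its rungs.

*Step 4. There are few bad corridors.* A bad corridor *charges* every candidate of (1) that precedes $b$ and is not in $K\cup K'$. It charges at least $r^3-2r\ge r^3/2$ sites. Each of them is inside the circumcircle of $\tau=a_0a_1b$, and so is not in $S$. We claim that no site is charged more than $2r$ times.

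Fix a charged site $z$, and let $\Gamma$ be its polygon from (D3). At most one region contains $z$. Consider any other corridor that charges $z$. By (∗), no side of $\Pi$ on $A$ or $B$ is a diagonal of $\Gamma$.

Walk from $\tau$ to the triangle containing $z$, crossing only diagonals of $\Gamma$. The walk must leave $R$, and it can do so only through the first or last rung. Thus $\Gamma$ contains all strip triangles from $\tau$ to one end of the strip. In particular, for one of the two triples $(u^-,u,u^+)$ in (1), $\Gamma$ contains the strip triangles with bases $u^-u$ and $uu^+$ and all those between them. We assign this triple to the corridor.

These triangles form a fan at $u$. Since $\Gamma$ has no interior vertex, $u^-,u,u^+$ are distinct vertices of $\Gamma$ in counterclockwise order. By (∗) again, the parts of $\Gamma$ behind $u^-u$ and $uu^+$ stay within the corresponding pockets. So every side on the boundary path of $\Gamma$ from $u^-$ through $u$ to $u^+$ has its inner triangle in $R$. The paths of different corridors therefore share no side.

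Keep only those vertices of $\Gamma$ that belong to assigned triples, and invert with center $z$. By (D3), we get a convex polygon. Each triple is consecutive on it, and different triples have different middle vertices.

Let $z'$ witness that $z$ is pinned at the triple $(u^-,u,u^+)$. The circle through $u,z,z'$ becomes a line through the images of $u$ and $z'$, and the images of $u^-$ and $u^+$ lie strictly on one side of it. This line touches the convex polygon only at the image of $u$. Hence the image of $z'$ is outside the polygon, and only two supporting lines pass through it. So each $z'$ serves at most two corridors. There are at most $r-1$ choices of $z'$, so $z$ is charged at most $1+2(r-1)\le2r$ times.

It follows that there are at most $4m/r^2$ bad corridors. Altogether,

$$|Z|\le 10m/r+48|X|+4m/r=O(1+m/\sqrt r).\qquad □$$

**Example 3.1.** Place $m/2$ sites evenly around a circle and the other $m/2$ very near its center. If the outer sites and one central site are open, the central site is adjacent to all the outer ones. Over all choices of the central site, $m^2/4$ different edges occur. So the set $Z$ cannot be omitted, although in each of these solutions one point covers all such edges.

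## 4. Extended formulations of $\widehat F_p$

We first build the formulation from a dynamic program, following the general principle of Martin, Rardin and Campbell [17]. We then show that its size cannot be improved in the worst case.

### 4.1. Constructing the formulation

Fix $1\le p\le m$, and put

$$t_0=\lceil\log_2(2m/p)\rceil,\qquad t_1=\lceil\log_2 4m\rceil,\qquad L=\log_2 4p .$$

Then $1\le t_0\le t_1\le t_0+L\le2t_0L$, and every fixed power of $L$ is $O(\sqrt p)$.

The *level* of a link is the least $t$ with $1\le t<t_1$ for which it belongs to $\Lambda_{4^t}$, or $t_1$ if there is no such $t$. Each point is an end of at most $2^{26t}$ links of level $t$. For $t=t_1$ this holds because a point is an end of fewer than $(4m)^2$ links in all.

Let $\gamma$ be a sufficiently large absolute constant. A set of links is *small* if its levels sum to at most $\gamma\sqrt p\,t_0$ and the graph formed by its links has at most $\gamma L$ components.

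Each component can be traversed by a walk that uses every link twice. From a given point there are at most $2^{27k}$ walks of total level $k$, and naming a starting point takes $t_1$ bits. So the number of small sets is at most

$$2^{O(\sqrt p\,t_0+Lt_1)}=(2m/p)^{O(\sqrt p)}, \tag{2}$$

and they can be listed within a bound of the same form.

A *chain* is a formal integer sum of directed links, where reversing a link changes its sign. It is *small* if its coefficients are in $\{0,\pm1\}$ and its support is contained in a small set. A small set has at most $\gamma\sqrt p\,t_0$ links, so the bound (2) also holds for small chains.

A *tile* is a triangle with vertices in $V$ and a link on each side, such that the opposite vertex is not inside the circle of that link. Its *boundary* is the sum of these three links, directed counterclockwise. For each side of $\Delta$, fix a link that is valid for $I$, and hence for every $S$. Let $\omega$ be the counterclockwise sum of these three links.

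The next proposition adds the Delaunay condition to a known way of describing triangulations by cancelling boundaries; compare [8].

**Proposition 6** *If the boundaries of a multiset of tiles sum to $\omega$, then its triangles are exactly those of $D(S)$ for some $S\subseteq I$, each occurring once.*

**Proof:**
Ignoring the circles, the boundaries sum to the boundary of $\Delta$. By winding numbers, almost every point of $\Delta$ is covered exactly once, and no point outside is covered. No three points of $V$ are collinear, so the triangles form a triangulation of $\Delta$. An interior edge belongs to exactly two tiles, and their links on it must cancel. So these two tiles have the same circle on that edge, and (D1) applies. □

For a set $Q$ of tiles, let $\partial Q$ be the sum of their boundaries.

**Proposition 7** *Let $1\le|S|\le p$. The triangles of $D(S)$ can be made into tiles with total boundary $\omega$, and recursively split into two nonempty parts until single tiles remain, so that $\partial Q$ is small for every set $Q$ that occurs.*

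**Proof:**
For $1\le t<t_1$, let $Z_t$ be the set given by Theorem 5 with $r=4^t$. Then $|Z_t|=O(m2^{-t})$. Put $Z_t=\emptyset$ for $t\ge t_1$. For $v\in S\cup I_0$, let $w(v)$ be the least $t\ge t_0$ such that $v\notin Z_s$ for all $s\ge t$.

Each interior edge $ab$ has a valid link of level at most $\max(w(a),w(b))$. Choose one, and use the fixed links on the sides of $\Delta$. This makes the triangles into tiles with total boundary $\omega$. If $w(v)=t>t_0$, then $v\in Z_{t-1}$. Since $m2^{-t_0}\le p$,

$$\sum_v w(v)^2\le(p+3)t_0^2+\sum_{t>t_0}O(m2^{-t})\,t^2=O(p\,t_0^2). \tag{3}$$

For a set $Q$ of tiles, let $W(Q)$ be the sum of $w(v)^2$ over the vertices of its tiles. Suppose that $W(Q)>400t_1^2$. Apply Proposition 3 to $D(S)$, giving weight zero to the vertices not in $Q$, and split $Q$ along the resulting cycle. Each part $Q'$ satisfies

$$W(Q')\le\tfrac34W(Q)+2t_1\sqrt{W(Q)}\le0.85\,W(Q),$$

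so both parts are nonempty. By (3), after $O(L)$ such splits along any branch we have $W(Q)\le400t_1^2$. From then on, split arbitrarily.

Follow one branch, maintaining a set $H$ of links that contains the support of the current $\partial Q$. Initially $H$ consists of the three links of $\omega$, whose total level is at most $3t_1$.

When $Q$ is split along a cycle, add to $H$ the links of those cycle edges that have tiles of $Q$ on both sides. Their total level is at most $4\sqrt{W(Q)}$. These amounts decrease geometrically, so by (3) they sum to $O(\sqrt p\,t_0)$. The added edges form either the whole cycle or a union of paths. An end of such a path is incident with a face in $Q$ and a face not in $Q$, so it is already a vertex of $H$. Thus each split adds at most one component.

The first set with $W(Q)\le400t_1^2$ has at most $400t_1^2/t_0^2=O(L^2)$ vertices. Add the links of all its edges to $H$. Their total level is $O(L^2t_1)=O(\sqrt p\,t_0)$. They create no new component, because every component of these edges contains an edge of $\partial Q$. The final set $H$ is small and supports all remaining boundaries on the branch. □

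**Theorem 8** *For every planar instance and every $1\le p\le m$, the polytope $\widehat F_p$ has an extended formulation with $(2m/p)^{O(\sqrt p)}$ inequalities. The formulation can be constructed, and any linear function can be minimized over $\widehat F_p$, with $(2m/p)^{O(\sqrt p)}+(mn)^{O(1)}$ arithmetic operations and comparisons.*

**Proof:**
A *state* is a pair $(\kappa,s)$, where $\kappa$ is a small chain and $1\le s\le2p+1$. There are three kinds of *rules*.

- A starting rule produces a state $(\omega,s)$ with $s\ge3$.
- A splitting rule replaces $(\kappa'+\kappa'',s'+s'')$ by $(\kappa',s')$ and $(\kappa'',s'')$, whenever all three are states.
- A final rule replaces $(\kappa,1)$ by a tile with boundary $\kappa$.

By (2), there are $(2m/p)^{O(\sqrt p)}$ rules. A *derivation* applies one starting rule and then replaces states until only tiles remain. It produces $s$ tiles with total boundary $\omega$. By Proposition 6 they form some $D(S)$, and $2|S|+1=s$ gives $1\le|S|\le p$. By Proposition 7, every such $S$ arises from a derivation.

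Introduce a variable $\lambda_\rho$ for each rule $\rho$. Let $n_\rho(\sigma)$ be the number of copies of the state $\sigma$ that $\rho$ produces, and let $\tau_\rho$ be the triangle of a final rule $\rho$. Consider the system

$$
\begin{aligned}
&\sum_{\rho\text{ starting}}\lambda_\rho=1,\qquad \lambda\ge0,\\
&\sum_{\rho\text{ replaces }\sigma}\lambda_\rho=\sum_\rho n_\rho(\sigma)\lambda_\rho\quad\text{for every state }\sigma,\\
&(x,y)=\sum_{\rho\text{ final}}\lambda_\rho\,g(\tau_\rho).
\end{aligned}\tag{4}
$$

The rule counts of a derivation satisfy (4), and by Proposition 4 they give $(x,y)=\chi(S)$. So the projection of (4) contains $\widehat F_p$.

Conversely, take a solution of (4). Build a random derivation by choosing each applicable rule with probability proportional to $\lambda_\rho$. The balance equations ensure that every state reached has a rule of positive value. By downward induction on $s$, the expected number of uses of $\rho$ is $\lambda_\rho$. Hence $(x,y)$ is the expectation of $\chi(S)$, and it lies in $\widehat F_p$.

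To minimize a linear function, give each final rule the value of that function at $g(\tau_\rho)$. Then compute a cheapest derivation by dynamic programming in increasing order of $s$. □

Taking $p=m$ gives the $2^{O(\sqrt m)}$ formulation of $\widehat F$ and the algorithm for the planar SPLP. The objective in Theorem 8 is arbitrary, so it also covers the planar $p$-median problem with given sites, and plant location with arbitrary costs when customers choose their nearest open plant.

For another application, put a customer at the center of each of $n$ given disks, with cost zero for sites in the disk and a large cost for the others. This finds a minimum weight subset of $m$ points that hits all the disks, of any radii, with $2^{O(\sqrt m)}+(mn)^{O(1)}$ operations. Weighted dominating set in a unit disk graph, given with its points, is a special case.

### 4.2. Lower bounds

Passing to a face or an affine image does not increase extension complexity. In the proofs below, each equation that we impose is the tight case of an inequality valid on the current face.

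The first construction adapts the grid tiling reductions used in [7,18]. Related bounds for other polytopes appear in [1,9].

**Theorem 9** *For all $m\ge4$ and $1\le p\le m$, there is a planar instance with $\operatorname{xc}(\widehat F_p)\ge(2m/p)^{\Omega(\sqrt p)}$.*

**Proof:**
Put $p'=\min(p,m/4)$, $k=\lfloor\sqrt{p'}\rfloor$, $\ell=\lfloor\frac12\log_2(m/p')\rfloor$ and $q=2^\ell$. Then $k^2\le p$, $k^2q^2\le m$ and $k\ell=\Omega(\sqrt p\log(2m/p))$.

For $a,b\in\{1,\dots,k\}$, the *cell* $(a,b)$ consists of the sites $(a+\delta s,b+\delta t)$ with $s,t\in\{0,\dots,q-1\}$, where $\delta>0$ is sufficiently small. Close all remaining sites. We use only strict comparisons of distances, so ties may be removed by perturbation.

Put a customer at $(a,b)$, and require it to be served from its cell. Every cell then has an open site, and we further require that it have exactly one.

For horizontally adjacent cells $(a,b)$ and $(a+1,b)$, put customers at

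$$\big(a+\tfrac12+\tfrac\delta2(h+\tfrac12),\ b\big),\qquad h\in\{q-2,\ q-1\}.$$

Let the open sites of these cells have horizontal indices $s$ and $s'$. The squared distance from customer $h$ to the left site, minus that to the right site, is $\delta(h+\frac12-s-s')+O(\delta^2q^2)$. So the customer goes left exactly when $s+s'>h$. Require customer $q-2$ to go left and customer $q-1$ to go right. This says that $s+s'=q-1$. Do the same for vertically adjacent cells.

Now a vertex of the face is determined by one free index $\xi_b$ for each row and one free index $\eta_a$ for each column. The open site of cell $(a,b)$ identifies the pair $(\xi_b,\eta_a)$. Close the sites of diagonal cells that correspond to $\xi_a\ne\eta_a$.

The vertices of the resulting face correspond to all choices of the $k\ell$ binary digits of $\xi_1,\dots,\xi_k$. The product of any two digits is a sum of variables $y_i$ within one cell. So the face maps onto $\mathrm{COR}(k\ell)$, and Theorem 2 applies. □

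The next proposition shows that the saving needs both the FRRC's and the plane. Part (b) uses the fact, also exploited in [7], that Delaunay graphs in space can be dense.

**Proposition 10** *Let $m\ge4$.*

(a) *If $n\ge\binom m2$, then $\operatorname{xc}(F)\ge1.5^{\lfloor m/2\rfloor}$.*

(b) *There are sites and customers in $\mathbb R^3$, with rankings by distance, for which $\operatorname{xc}(\widehat F)\ge1.5^{\lfloor m/2\rfloor-1}$.*

**Proof:**
(a) Form $\lfloor m/2\rfloor$ disjoint pairs of sites. For each pair, require one customer to be served from it, and then require exactly one of its sites to be open.

For any two sites $i,i'$ in different pairs, take a further customer $j$ and put $\zeta_{ii'}=1-x_{ij}-x_{i'j}$. This is nonnegative, and it equals 1 if both sites are closed. So the four values of $\zeta$ belonging to two pairs sum to at least 1. Require equality. Then $\zeta_{ii'}=(1-y_i)(1-y_{i'})$ at every vertex, and every choice of one site from each pair remains possible. The face maps onto $\mathrm{COR}(\lfloor m/2\rfloor)$.

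(b) Let $k=\lfloor m/2\rfloor-1$. Take sites $a_0,\dots,a_k$ on the horizontal unit circle, and sites $b_t=(0,0,t)$ for $0\le t\le k$. Put any remaining site far away.

The two nearest sites to the customer $j$ at $\frac12(1+t^2)a_s+b_t$ are $a_s$ and $b_t$. After ties are removed by perturbation, every vertex therefore satisfies

$$y_{a_s}y_{b_t}=y_{a_s}+y_{b_t}-x_{a_sj}-x_{b_tj}.$$

So each $(y_{a_s}-y_{b_s})^2$ is a nonnegative linear function on the vertices. Require these functions to vanish, and require $y_{a_0}=1$. The resulting face maps onto $\mathrm{COR}(k)$. □

The last bound follows from a standard reduction, which we include for completeness.

**Proposition 11** *Under ETH, the planar SPLP cannot be solved in time $2^{o(\sqrt m)}n^{O(1)}$, even if all $f_i=1$ and $c_{ij}$ is the Euclidean distance.*

**Proof:**
Under ETH, vertex cover in $k$-vertex graphs of maximum degree three cannot be solved in time $2^{o(k)}$ [14]. Draw such a graph along the lines of an $O(k)\times O(k)$ grid. Replace each crossing by the crossover gadget of [11], which changes the cover number by a fixed amount.

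Splitting a vertex into a path of three vertices raises the cover number by one, and so does subdividing an edge twice. Use the first operation to reduce degrees to three, and refine the grid by a constant factor to draw the gadgets. Subdivide each drawn edge at every grid point. Where parity requires it, also subdivide at the midpoint of one unit segment.

We obtain an equivalent instance with $m=O(k^2)$ vertices, which we take as the sites. The midpoint of each edge is nearer to its two ends than to any other site by at least $1/5$. Put $5(m+1)$ customers there. Leaving an edge uncovered then adds more than the cost of opening all sites. So the optimal value is a known constant plus the cover number. □

## 5. Conclusions

In the Euclidean plane, passing from the feasible region of the SPLP to its efficient region reduces the worst-case size of a linear description from $2^{\Omega(m)}$ to $2^{\Theta(\sqrt m)}$. The same construction gives an exact algorithm whose exponent is optimal under ETH. Its constants are large, and we make no claim about its practical performance.

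The proof of Theorem 5 relies on Delaunay graphs being 3-connected triangulations. This can fail for shortest path distances in a planar network. Whether the same bounds hold there, in terms of the number of sites, remains open.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif, "Extension complexity of the correlation polytope", *Operations Research Letters* 47 (2019) 47-51.

[2] F. Aurenhammer, R. Klein and D.-T. Lee, *Voronoi Diagrams and Delaunay Triangulations* (World Scientific, 2013).

[3] M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak and S. Kolay, "An ETH-tight exact algorithm for Euclidean TSP", *SIAM Journal on Computing* 52 (2023) 740-760.

[4] M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak, D. Marx and T.C. van der Zanden, "A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs", *SIAM Journal on Computing* 49 (2020) 1291-1331.

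[5] L. Cánovas, S. García, M. Labbé and A. Marín, "A strengthened formulation for the simple plant location problem with order", *Operations Research Letters* 35 (2007) 141-150.

[6] D.C. Cho, E.L. Johnson, M.W. Padberg and M.R. Rao, "On the uncapacitated plant location problem I: Valid inequalities and facets", *Mathematics of Operations Research* 8 (1983) 579-589.

[7] V. Cohen-Addad, A. de Mesmay, E. Rotenberg and A. Roytman, "The bane of low-dimensionality clustering", *Proceedings of SODA* (2018); arXiv:1711.01171.

[8] J.A. De Loera, S. Hoşten, F. Santos and B. Sturmfels, "The polytope of all triangulations of a point configuration", *Documenta Mathematica* 1 (1996) 103-119.

[9] J. Gajarský, P. Hliněný and H.R. Tiwary, "Parameterized extension complexity of independent set and related problems", *Discrete Applied Mathematics* 248 (2018) 56-67.

[10] L. Galli, A.N. Letchford and S.J. Miller, "New valid inequalities and facets for the simple plant location problem", *European Journal of Operational Research* 269 (2018) 824-833.

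[11] M.R. Garey, D.S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems", *Theoretical Computer Science* 1 (1976) 237-267.

[12] H. Gazit and G.L. Miller, "Planar separators and the Euclidean norm", *Proceedings of the SIGAL International Symposium on Algorithms* (1990) 338-347.

[13] R.Z. Hwang, R.C. Chang and R.C.T. Lee, "The searching over separators strategy to solve some NP-hard problems in subexponential time", *Algorithmica* 9 (1993) 398-423.

[14] D.S. Johnson and M. Szegedy, "What are the least tractable instances of max independent set?", *Proceedings of SODA* (1999) 927-928.

[15] V. Kaibel and S. Weltge, "A short proof that the extension complexity of the correlation polytope grows exponentially", *Discrete and Computational Geometry* 53 (2015) 397-401.

[16] R.J. Lipton and R.E. Tarjan, "Applications of a planar separator theorem", *SIAM Journal on Computing* 9 (1980) 615-627.

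[17] R.K. Martin, R.L. Rardin and B.A. Campbell, "Polyhedral characterization of discrete dynamic programming", *Operations Research* 38 (1990) 127-138.

[18] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams", *Proceedings of ESA* (2015); arXiv:1504.05476.

[19] G.L. Miller, S.-H. Teng, W. Thurston and S.A. Vavasis, "Separators for sphere-packings and nearest neighbor graphs", *Journal of the ACM* 44 (1997) 1-29.

[20] Y.-S. Myung and D.-w. Tcha, "Feasible region reduction cuts for the simple plant location problem", *Journal of the Operations Research Society of Japan* 39, No. 4 (1996).

[21] I. Vasilyev, X. Klimentova and M. Boccia, "Polyhedral study of simple plant location problem with order", *Operations Research Letters* 41 (2013) 153-158.

[22] "The blessing of low dimensionality for $(k,z)$-clustering", arXiv:2612.27002 (2026).
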